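\documentclass[12pt]{article}

\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dprod}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Proof That Random Projections of Adjacency Matrices Preserve Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
We give a short, self-contained proof of Qiu's Johnson--Lindenstrauss theorem for graphs. The theorem says that the map $A \mapsto PAP^T$, where the columns of $P$ are independent random unit vectors in $\R^d$, preserves the squared distances between $N$ adjacency matrices up to a factor $1 \pm \epsilon$ once $d$ is of order $\epsilon^{-2}\log N$. The proof applies one elementary moment inequality twice, first to $\|PB\|$ and then to $\|PBP^T\|$. It replaces the original argument, which applies Bernstein's inequality to dependent terms. The same proof covers all real matrices, and it identifies a correction that is needed when the graphs have different numbers of loops.
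\end{abstract}

\section{Introduction}
A graph can be stored in a $d \times d$ matrix, whatever its number of vertices. One gives each vertex $v_i$ a random unit vector $p_i \in \R^d$ and adds up $p_i p_j^T$ over the edges $(v_i,v_j)$. Qiu \cite[Theorem 7.1]{qiuProj} states that this representation has the distance-preserving property of the Johnson--Lindenstrauss (JL) map for vectors \cite{JL}, with the same dependence of $d$ on the accuracy and on the number of objects.

The difficulty is that the same vector is used for every edge at a vertex. The proof in \cite{qiuProj} expands a squared distance over pairs of edges, sorts the pairs by the vertices they share, and applies Bernstein's inequality. The terms of that expansion are dependent, and the resulting tail bound is false for a star (Section \ref{Sec:Intuition}).

In this paper we prove the theorem, with the stated order of $d$ and with no assumption on degrees or sparsity. The argument consists of a second moment computation, a moment inequality obtained by moving along great circles, and a one-line gradient bound. It is given in full in the two appendices and quotes no concentration theorem.

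\section{Related Work}
The projection was introduced in \cite{qiuTensor} as a method of hyperdimensional computing, and the JL statement is due to \cite{qiuProj}. We know of no earlier complete proof of that statement. The closest result we know is by Clarkson, Ubaru and Yang \cite{CUY}. They show that $B \mapsto PBP^T$ nearly preserves the Frobenius norm when $P$ is a scaled sign matrix and $B$ is diagonal with independent random signs. For Gaussian $P$, Swartworth and Woodruff \cite{SW} use the same sketch to approximate eigenvalues, and a trace correction appears in their work as it does here.

Our tools are classical. Concentration on a product of spheres, uniformly in the number of factors, goes back to Gromov and Milman \cite{GM,MS}. Aida and Stroock \cite{AS} derived moment inequalities like Lemma \ref{Lemma:Gradient} from logarithmic Sobolev inequalities. We claim no novelty for that lemma. Our proof of it is the Gaussian rotation argument of Maurey and Pisier \cite{Pisier}, carried out on spheres; see \cite{BV} for other extensions of their argument.

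Applying such an inequality repeatedly is the basic idea of higher order concentration \cite{AW,BGS}. Bounding the variation of a product by the norms of its factors is also a known device \cite{Vershynin,LC}. The general theory would be a much longer route to the present theorem. For example, treating the quartic polynomial $\|PBP^T\|^2$ by \cite{AW} calls on Lata{\l}a's estimates for Gaussian chaoses and requires norms of derivative tensors up to order four. Our contribution is to observe that a single first derivative suffices if one works with the unsquared norm, centered at its root mean square.

\section{Intuition Behind the Proof}\label{Sec:Intuition}
A star shows why a sum over pairs of edges is hard to control. If the edges are $(v_0,v_1),\dots,(v_0,v_k)$, the projection is $p_0(p_1+\dots+p_k)^T$, with squared Frobenius norm
\[
S_k = \|p_1+\dots+p_k\|^2 = k + \sum_{i \neq j}\dprod{p_i}{p_j}.
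\]
The terms $\dprod{p_1}{p_2}$, $\dprod{p_2}{p_3}$, $\dprod{p_3}{p_1}$ have mean zero, but their product has mean $1/d^2$. This dependence affects the tail. By the central limit theorem, $S_k/k$ converges in law to $\chi_d^2/d$ as $k\to\infty$, and by Cram\'er's theorem
\[
\lim_{d\to\infty}\frac1d\log\Pr(\chi^2_d/d > 1+\epsilon) = -\frac{\epsilon-\log(1+\epsilon)}{2} \geq -\frac{\epsilon^2}{4}.
\]
Hence the bound $\Pr(|S_k-k|>k\epsilon)\le 2e^{-d\epsilon^2}$ of \cite[Theorem B.2]{qiuProj} fails for every fixed $\epsilon>0$ when first $d$ and then $k$ is taken large.

We instead regard $P=[p_1\cdots p_n]$ as one random point of a product of spheres. A function of this point fluctuates by about $d^{-1/2}$ times the size of its gradient. The gradient of $\|PBP^T\|$ has norm at most $\|PB\|+\|PB^T\|$, and the gradients of these two quantities have norm at most $\|B\|$. Each step removes one copy of $P$, so after two steps nothing random is left. It remains to locate the value around which $\|PBP^T\|$ fluctuates, and its second moment does this.

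\section{The Projection and Notation}\label{Sec:Projection}
We use the setting of \cite{qiuProj}. The graphs may be directed, and their vertices lie in a common set $\{v_1,\dots,v_n\}$. The $d\times n$ matrix $P$ has independent columns $p_1,\dots,p_n$, each uniform on the unit sphere $\mathbb{S}^{d-1}$. For any real $n \times n$ matrix $B$, put
\[
\pi(B) = PBP^T = \sum_{i,j}B_{ij}\,p_ip_j^T .
\]
For vectors and matrices we write $\dprod{X}{Y}=\tr(X^TY)$, and $\|X\|$ is the corresponding Euclidean or Frobenius norm. Recall that $\|XY\|\le\|X\|\,\|Y\|$. For a real random variable $Z$ we write $\|Z\|_{L^q}=(\E|Z|^q)^{1/q}$.

\section{Johnson--Lindenstrauss Theorem for Graphs}
\subsection{The Norm That Is Preserved}\label{Sec:Norm}
The statement in \cite{qiuProj} does not mention loops, and it cannot hold if they are allowed without restriction. Since $PP^T$ is a $d\times d$ matrix of trace $n$, every outcome of $P$ satisfies
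\[
\|\pi(I_n)-\pi(0)\|^2 = \|PP^T\|^2 \geq \frac{n^2}{d} = \frac nd\,\|I_n-0\|^2 ,
\]
and $n/d$ can be arbitrarily large. The squared norm that the projection does preserve is
\[
D(B) = \|B\|^2+\frac{(\tr B)^2}{d}.
\]
The trace of an adjacency matrix counts its loops. Thus $D(A-A')=\|A-A'\|^2$ for graphs without loops.

\subsection{Random Projections Preserve Distances}
\begin{theorem}[JL theorem for graphs]\label{Thm:JL}
Let $A_1,\dots,A_N$ be real $n\times n$ matrices, let $0<\epsilon,\delta<1$, and suppose
\[
d \geq \frac{5000}{\epsilon^2}\log\frac{4N^2}{\delta}.
\]
With probability at least $1-\delta$, for all $i,j$,
\begin{equation}\label{eq:General}
(1-\epsilon)D(A_i-A_j) \leq \|\pi(A_i)-\pi(A_j)\|^2 \leq (1+\epsilon)D(A_i-A_j).
\end{equation}
In particular, if the $A_i$ are adjacency matrices of graphs without loops, or of graphs with equally many loops, then with probability at least $1-\delta$, for all $i,j$,
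\begin{equation}\label{eq:JL}
(1-\epsilon)\|A_i-A_j\|^2 \leq \|\pi(A_i)-\pi(A_j)\|^2 \leq (1+\epsilon)\|A_i-A_j\|^2 .
\end{equation}
\end{theorem}
Taking $\delta$ to be a constant, or any fixed negative power of $N$, gives \cite[Theorem 7.1]{qiuProj} with $d$ of order $\epsilon^{-2}\log N$. The proof is in Appendix \ref{AP:JL} and rests on the two lemmas of Appendix \ref{AP:Lemmas}.

\section{Discussion}
The proof never uses that the entries are $0$ or $1$, so it applies equally to dense, weighted and signed graphs. A moderate imbalance of loops is also harmless. A difference $B$ of adjacency matrices has $|\tr B|\le\|B\|^2$, so if the loop counts differ by at most $\epsilon d$, then \eqref{eq:General} implies \eqref{eq:JL} with $3\epsilon$ in place of $\epsilon$.

We have not optimized the constant $5000$. The star of Section \ref{Sec:Intuition} shows that the order $\epsilon^2 d$ of the exponent in Theorem \ref{Thm:Norm} is best possible. The separate scaling properties for edge queries in \cite[Section 5]{qiuProj} are neither used nor examined here.

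\clearpage

\begin{appendices}
\section{Auxiliary Lemmas for Spherical Vectors}\label{AP:Lemmas}

\subsection{Second Moments}
\begin{lemma}\label{Lemma:Moments}
For every real $n \times n$ matrix $B$,
\[
\E\|PB\|^2=\|B\|^2 \qquad\text{and}\qquad \bigl|\,\E\|PBP^T\|^2-D(B)\bigr|\le \|B\|^2/d .
\]
\end{lemma}
\begin{proof}
The first identity holds because $\E P^TP=I_n$. For the second, write
\[
\|PBP^T\|^2=\sum_{i,j,k,l}B_{ij}B_{kl}\dprod{p_i}{p_k}\dprod{p_j}{p_l}.
\]
Changing the sign of a column preserves the law of $P$, so $\dprod{p_i}{p_k}\dprod{p_j}{p_l}$ has mean zero unless each index occurs an even number of times. This leaves $i=k$ and $j=l$, with mean $1$, and $i\ne k$ and $\{j,l\}=\{i,k\}$, with mean $\E\dprod{p_i}{p_k}^2=1/d$. Therefore
\begin{align*}
\E\|PBP^T\|^2 &= \|B\|^2+\frac1d\sum_{i\neq k}(B_{ii}B_{kk}+B_{ik}B_{ki})\\
&= D(B)+\frac1d\Bigl(\sum_{i\ne k}B_{ik}B_{ki}-\sum_iB_{ii}^2\Bigr).
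\end{align*}
The last bracket has absolute value at most $\|B\|^2$ by Cauchy--Schwarz.
\end{proof}

\subsection{Gradients Control Fluctuations}
\begin{lemma}\label{Lemma:Gradient}
Let $d\ge2$, let $q\ge 2$ be even, and put $\kappa=\sqrt{10q/(d-1)}$. Let $f:\R^{d\times n}\to\R$ be the Frobenius norm of a matrix-valued polynomial, with the convention that $\nabla f=0$ where $f=0$. Then, with $m=\|f(P)\|_{L^2}$,
\[
\|f(P)-m\|_{L^q}\le\kappa\,\bigl\|\,\|\nabla f(P)\|\,\bigr\|_{L^q}.
\]
\end{lemma}
\begin{proof}
Let $R=[r_1\cdots r_n]$ be an independent copy of $P$. Write $r_i=p_i\cos\theta_i+u_i\sin\theta_i$, where $u_i$ is a unit vector orthogonal to $p_i$ and $\theta_i$ is the angle between $p_i$ and $r_i$. This angle is at most a half-turn, so $\theta_i^2<10$. For $0\le t\le1$ set
\[
p_i(t)=p_i\cos t\theta_i+u_i\sin t\theta_i,\qquad u_i(t)=-p_i\sin t\theta_i+u_i\cos t\theta_i .
\]
The matrix $P(t)$ with columns $p_i(t)$ moves from $P$ to $R$, and $p_i'(t)=\theta_iu_i(t)$.

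Fix $t$. Given the angles, the orthonormal pairs $(p_i(t),u_i(t))$ are independent. Each is uniformly distributed, because the construction commutes with orthogonal maps applied to $(p_i,r_i)$. So $P(t)$ has the law of $P$, and given $P(t)$ and the angles, the $u_i(t)$ are independent uniform unit vectors in the $(d-1)$-dimensional spaces $p_i(t)^\perp$. Under this conditioning,
\[
Y_t:=\dprod{\nabla f(P(t))}{P'(t)}=\sum_i\theta_i\dprod{a_i}{u_i(t)}
\]
is a sum of independent symmetric terms. Here $a_i$ is the projection onto $p_i(t)^\perp$ of the $i$th column of $\nabla f(P(t))$.

A standard Gaussian vector in $\R^{d-1}$ can be written $g=\|g\|u$, with $u$ a uniform unit vector independent of $\|g\|$. Since $\E\|g\|^{2k}\ge(d-1)^k$, we have $\E\dprod{a}{u}^{2k}\le\E\dprod{a}{g}^{2k}/(d-1)^k$. Thus the even moments of the $i$th term are at most those of a centered Gaussian of variance $10\|a_i\|^2/(d-1)$, and its odd moments vanish. Expanding the $q$th power, the conditional mean of $Y_t^q$ is at most the $q$th moment of a centered Gaussian of variance $\sigma^2=10\|\nabla f(P(t))\|^2/(d-1)$. That moment is $(q-1)!!\,\sigma^q\le(q\sigma^2)^{q/2}$, and so
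\[
\E Y_t^q\le\kappa^q\,\E\|\nabla f(P)\|^q .
\]

The function $t\mapsto f(P(t))$ is Lipschitz, and its derivative equals $Y_t$ wherever it exists in $(0,1)$. (A zero of this function is a minimum, so both vanish there.) Hence $f(R)-f(P)=\int_0^1Y_t\,dt$, and Jensen's inequality gives
\[
\E|f(R)-f(P)|^q\le\kappa^q\,\E\|\nabla f(P)\|^q .
\]
Finally, every number $x\ge0$ satisfies $|x-m|\le\|x-f(R)\|_{L^2}\le\|x-f(R)\|_{L^q}$. Take $x=f(P)$, raise to the power $q$, and average over $P$.
\end{proof}

\section{Proof of the JL Theorem for Graphs}\label{AP:JL}

\subsection{Random Projections Preserve the Norm of One Matrix}
\begin{theorem}\label{Thm:Norm}
For every real $n\times n$ matrix $B$ and every $0<\epsilon<1$,
\[
\Pr\Bigl(\bigl|\,\|\pi(B)\|^2-D(B)\bigr|>\epsilon D(B)\Bigr)\le 8e^{-\epsilon^2d/5000}.
\]
\end{theorem}
\begin{proof}
We may assume $B\neq0$ and scale so that $D(B)=1$, which gives $\|B\|\le1$. Let $q$ be the largest even integer not exceeding $\epsilon^2d/5000$. Since $e^2<8$, it suffices to bound the probability by $e^{-q}$, and we may assume $q\ge2$. Then $d\ge10^4/\epsilon^2$, and the constant of Lemma \ref{Lemma:Gradient} satisfies $\kappa\le\epsilon/20$.

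The functions $X\mapsto\|XB\|$ and $X\mapsto\|XB^T\|$ are $1$-Lipschitz, and at $X=P$ their $L^2$ norms are at most $1$ by Lemma \ref{Lemma:Moments}. By Lemma \ref{Lemma:Gradient}, their $L^q$ norms are at most $1+\kappa$.

Now let $f(X)=\|XBX^T\|$ and $m=\|f(P)\|_{L^2}$. The derivative of $XBX^T$ in a direction $H$ is $HBX^T+XBH^T$, so
\[
\|\nabla f(X)\|\le\|XB^T\|+\|XB\| .
\]
Applying Lemma \ref{Lemma:Gradient} again,
\[
\|f(P)-m\|_{L^q}\le2\kappa(1+\kappa)\le\epsilon/9 .
\]
By Markov's inequality, $|f(P)-m|\le\epsilon/3$ outside an event of probability at most $3^{-q}\le e^{-q}$. Lemma \ref{Lemma:Moments} gives $|m-1|\le|m^2-1|\le1/d\le\epsilon/15$. Outside that event we therefore have $|f(P)-1|\le2\epsilon/5$, and so $|f(P)^2-1|\le\frac{2\epsilon}{5}\cdot\frac{12}{5}<\epsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:JL}}
\begin{proof}
The map $\pi$ is linear. Applying Theorem \ref{Thm:Norm} to $A_i-A_j$ for each $i<j$, the probability that \eqref{eq:General} fails for some pair is at most
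\[
8\binom N2e^{-\epsilon^2d/5000}\le4N^2e^{-\epsilon^2d/5000}\le\delta .
\]
When the $A_i$ have equal traces, \eqref{eq:General} is \eqref{eq:JL}.
\end{proof}
\end{appendices}

\end{document}
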